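# The cost of arbitrary measurement error in logistic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrections for covariate measurement error in logistic regression usually restrict the error distribution or, as in simulation extrapolation, require a known extrapolant. We determine what is possible with neither. Given only a sample of errors, a minimum distance estimator with no bandwidth converges at a polynomial rate under every error distribution. Up to logarithms, its rate is a geometric mean, under the hyperbolic secant law, of the accuracy with which each frequency of the covariate is observed. We prove a matching lower bound for a class of errors ranging from the Cauchy to band-limited laws, and the bound holds even when the error law is known. Within this class, root-$n$ estimation is possible exactly when a logarithmic integral of the error's characteristic function is finite.

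## 1 Introduction

Measurement errors are often skewed or heavy-tailed, and their distribution is seldom known. Spicker, Wallace and Yi (2021) address this with a nonparametric version of simulation extrapolation, the NP-SIMEX, which resamples errors recovered from validation data or replicates. Their aim is a correction that is valid whatever the error distribution, and their main application is logistic regression. Their theorems require the extrapolant to have a known parametric form, and we know of no such form for that model.

This leaves two questions. Can logistic regression be corrected under every error distribution? If so, how accurately? Deconvolution theory is discouraging. Normal errors give logarithmic rates for the covariate distribution (Fan, 1991). If the characteristic function $\varphi$ of the error vanishes outside an interval, that distribution is not identified from the proxy alone.

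We show that the correction is always possible, and that its accuracy is governed by

$$
r_n=\exp\left\{-\int_{-\infty}^{\infty}\log^+\!\big(\sqrt n\,|\varphi(\beta t)|\big)\,\operatorname{sech}(\pi t)\,dt\right\},
$$

where $\beta$ is the slope of the error-prone covariate. Suppose that the number of sampled errors is of order $n$.

1. One estimator attains $r_n$, up to logarithms, under every error distribution. The rate $r_n$ is always polynomial. No moments are required of the error or of the true covariate, and $\varphi$ may vanish on intervals.
2. If $\int\log|\varphi(\beta t)|\operatorname{sech}(\pi t)\,dt>-\infty$, the estimator is root-$n$ consistent. Under a mild support condition it is also asymptotically normal.
3. For the regular error laws defined in Section 3.2, no estimator improves on $r_n$ by more than logarithms. If the integral diverges, no estimator is root-$n$ consistent. Both statements hold even when the error law is known.

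## 2 Background

### 2.1 Notation and Available Data

We observe $n$ independent copies of $(Y,X^*,Z)$, where $X^*=X+U$ is univariate, $U$ is independent of $(Y,X,Z)$, and

$$
P(Y=1\mid X,Z)=H(\eta),\qquad \eta=\alpha+\beta X+\gamma^\top Z .
$$

Here $H$ is the inverse logit function, and we write $H_1=H$ and $H_0=1-H$. Let $\theta=(\alpha,\beta,\gamma)$ and let $F$ be the distribution of $(X,Z)$. The true values are $\theta_0$ and $F_0$, with linear predictor $\eta_0$. The error has distribution $F_U$ and characteristic function $\varphi$.

We assume the following throughout.

**Condition A.** The covariate $Z$, which may be absent, lies in a known compact set $\mathcal Z\subset\mathbb R^p$ and is not concentrated on an affine hyperplane. The covariate $X$ is not almost surely a function of $Z$. The parameter $\theta_0$ is interior to a compact set $\Theta$, and $\beta_0\ne0$.

We also have a set $\mathcal U=\{U_1,\dots,U_m\}$ of independent draws from $F_U$, which may depend on the main sample. Spicker et al. (2021) form such a set from validation data, or from contrasts of replicates with symmetric errors. We put $\varepsilon_n=\min(n,m)^{-1/2}$ and let $n,m\to\infty$.

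### 2.2 Existing Corrections

Simulation extrapolation (Cook and Stefanski, 1994) adds error to the data and extrapolates the resulting estimates back to zero error. Its consistency theory rests on a correctly specified extrapolant.

Other corrections are consistent for particular classes of errors. The conditional score of Stefanski and Carroll (1987) treats normal errors, and Tsiatis and Ma (2004) treat a specified error model. Huang and Wang (2001) allow an unknown error law but need its moment generating function, which excludes $t$ errors. Schennach (2004), Hall and Ma (2007) and Garcia and Ma (2017) allow unknown errors under further regularity or identification conditions.

The closest work to ours is that of Butucea and Taupin (2008). They obtain root-$n$ rates in nonlinear regression by choosing weights that make the regression function smoother than the error. Their error law is known, its characteristic function has no zeros, and in their examples it decays no faster than a normal one. They ask whether restrictions on the smoothness of the error can be dropped. Our results settle the analogous question for binary logistic regression.

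Several of our tools are borrowed. Our test functions develop the weights of Butucea and Taupin, and they eliminate $F$ as in Tsiatis and Ma (2004) and Bonhomme (2012). Analytic continuation from a band of frequencies appears in Meister (2007) and Gassiat, Le Corff and Lehéricy (2022), where the signal is assumed to have light tails. Here the logistic model itself supplies the analyticity. Outer functions and logarithmic integrals are classical (Koosis, 1988), as is the minimum distance principle (Wolfowitz, 1957; Donoho and Liu, 1988).

## 3 Minimum Distance Remeasurement

### 3.1 Estimation Procedure

The NP-SIMEX adds resampled errors to the observed data. We add them to a candidate for the error-free data.

1. Form $\mathcal U$.
2. For $\theta\in\Theta$ and a distribution $F$ on $\mathbb R\times\mathcal Z$, consider a record drawn from the logistic model $(\theta,F)$, with a random element of $\mathcal U$ added to its $X$.
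3. Choose $(\theta,F)$ to bring the law of this record as close as possible to the empirical law of the data.

To define the distance, let $\widehat\varphi$ be the empirical characteristic function of $\mathcal U$. For $y=0,1$, put

$$
A_y(\theta,F)(t,v)=\int e^{itx+iv^\top z}H_y(\eta)\,dF,\qquad
\widehat\Phi_y(t,v)=\frac1n\sum_{l=1}^n I(Y_l=y)\,e^{itX_l^*+iv^\top Z_l}.
$$

We regard $A=(A_0,A_1)$ and $\widehat\Phi=(\widehat\Phi_0,\widehat\Phi_1)$ as elements of the real Hilbert space $\mathcal H$ with norm $\|g\|^2=\sum_y\int|g_y|^2\,dN$, where $N$ is the standard normal law on $\mathbb R^{1+p}$. The estimator $(\widehat\theta,\widehat F)$ is any measurable choice that comes within $1/n$ of the infimum of

$$
M_n(\theta,F)=\|\widehat\Phi-\widehat\varphi\,A(\theta,F)\| .
$$

This is a Gaussian kernel discrepancy (Gretton et al., 2012). For fixed $\theta$, its square is a convex quadratic function of $F$. There is no extrapolant or bandwidth, and we never divide by $\widehat\varphi$.

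### 3.2 Illustration and Theoretical Justification

We first explain informally where the rate comes from. Omit $Z$, take $\beta>0$, and let $\mu_y(dx)=P(Y=y,X\in dx)$. The model says that $\mu_1=e^{\alpha+\beta x}\mu_0$. Up to a constant factor, the Fourier transforms of $\mu_0$ and $\mu_1$ are therefore the values of one bounded analytic function on the two edges of a strip. The slope is the width of that strip.

With sampling error $\varepsilon$, the data give these boundary values with accuracy $\min\{1,\varepsilon/|\varphi|\}$. At the centre of the strip, the accuracy is the geometric mean of the boundary accuracies under harmonic measure. After scaling, harmonic measure has density $\operatorname{sech}(\pi t)$.

Accordingly, for $0\le\varepsilon\le1$ define

$$
\Lambda(\varepsilon)=\int\log\frac1{\max\{|\varphi(\beta_0t)|,\varepsilon\}}\,\operatorname{sech}(\pi t)\,dt ,
$$

and for $\varepsilon>0$ put

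$$
r(\varepsilon)=\varepsilon e^{\Lambda(\varepsilon)},\qquad \rho(\varepsilon)=r(\varepsilon)\{1+\Lambda(\varepsilon)\}^{5/2}.
$$

Then $r(n^{-1/2})=r_n$ and $0\le\Lambda(\varepsilon)\le\log(1/\varepsilon)$. Dominated convergence gives $r(\varepsilon)=\varepsilon^{\kappa+o(1)}$ as $\varepsilon\to0$, where

$$
\kappa=\int I\{\varphi(\beta_0t)\neq0\}\operatorname{sech}(\pi t)\,dt .
$$

Since $\varphi$ is nonzero near the origin, $\kappa>0$ for every error law.

Let $\mathcal N_n$ be the set of $(\theta,F)$ for which the law of $(Y,X^*,Z)$ is within Hellinger distance $1/(2\sqrt n)$ of the true law. The distance between densities $p$ and $q$ is $\|\sqrt p-\sqrt q\|_2$.

**Theorem 1.** *Under every error distribution, $(\theta_0,F_0)$ is identified and*

$$
|\widehat\theta-\theta_0|=O_p\{\rho(\varepsilon_n)\}.
$$

*In particular, the error is $O_p(\varepsilon_n^{\kappa'})$ for every $\kappa'<\kappa$, and it is $O_p(\varepsilon_n)$ if $\Lambda(0)<\infty$. The same bound holds for $|\widehat\theta-\theta|$, uniformly over data generated from $(\theta,F)\in\mathcal N_n$.*

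For a limiting distribution we add a support condition.

**Condition B.** Every real-analytic function on $\mathbb R^{1+p}$ that vanishes on the support of $F_0$ vanishes on $\mathbb R\times\mathcal Z$.

This holds if $(X,Z)$ has a density. It also holds if $\mathcal Z$ is the support of $Z$ and the law of $X$ given $Z$ has no atoms.

**Theorem 2.** *Suppose that $\Lambda(0)<\infty$ and that Condition B holds. There are bounded, mean-zero functions $\psi$ and $\chi$, with $\operatorname{var}(\psi)$ nonsingular, such that*

$$
\widehat\theta-\theta_0=\frac1n\sum_{l=1}^n\psi(Y_l,X_l^*,Z_l)-\frac1m\sum_{l=1}^m\chi(U_l)+o_p(\varepsilon_n).
$$

*If the two samples are independent and $n/m\to\lambda<\infty$, then $\sqrt n(\widehat\theta-\theta_0)$ converges in law to $\mathcal N\{0,\operatorname{var}(\psi)+\lambda\operatorname{var}(\chi)\}$.*

As in Fan (1991), the lower bound needs control of the derivatives of $\varphi$. Let $\bar\varphi:\mathbb R\to[0,1]$ be even and nonincreasing on $[0,\infty)$. We call it an *envelope* for $F_U$ if there are an integer $k\ge1$ and a constant $C$ such that:

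* **(E1)** the density of $F_U*\mathcal N(0,1)$ is at least $C^{-1}(1+x^2)^{-k}$;
* **(E2)** $\varphi$ has $k$ weak derivatives, and $|\varphi^{(l)}(t)|\le Ch^{-l}\bar\varphi\{(|t|-h)_+\}$ for $0\le l\le k$, $0<h\le1$ and almost every $t$.

Define $\bar\Lambda$ and $\bar r$ by replacing $|\varphi|$ with $\bar\varphi$ in $\Lambda$ and $r$. We call $F_U$ *regular* if $|\varphi|$ is itself an envelope.

Regular laws include all nondegenerate Pólya laws with $\varphi'(0+)$ finite. Pólya laws are those for which $\varphi$ is real, even, and convex on $(0,\infty)$. For these, convexity gives (E2) with $k=1$. Condition (E1) holds because they are mixtures of Fejér laws, whose characteristic functions are $(1-|t|/\tau)_+$, possibly with a point mass at zero.

**Theorem 3.** *Suppose that $F_U$ has an envelope $\bar\varphi$, and that under $F_0$ the covariate $X$ has a Student $t$ distribution and is independent of $Z$. Let $\widetilde\beta$ be any estimator based on the main sample and on full knowledge of $F_U$. For all large $n$,*

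$$
\sup_{(\theta,F)\in\mathcal N_n}P_{\theta,F}\big(|\widetilde\beta-\beta|\ge a_n\big)\ge\tfrac14
$$

*in each of the following cases:*

1. *$a_n=\bar r(n^{-1/2})/(\log n)^{K}$, for a suitable constant $K$;*
2. *$\bar\Lambda(0)=\infty$ and $a_n=M/\sqrt n$, for any constant $M$.*

Theorems 1 and 3 together give the main conclusion.

**Corollary 1.** *Let $F_U$ be regular, let $F_0$ be as in Theorem 3, and let $n=O(m)$. The local minimax rate for $\beta$ is $r_n$, up to a power of $\log n$. The rate $n^{-1/2}$ is attainable if and only if*

$$
\int\log|\varphi(t)|\,e^{-\pi|t|/|\beta_0|}\,dt>-\infty .
$$

*Both statements hold whether $F_U$ is known or available only through an external sample $\mathcal U$.*

### 3.3 Extensions of the Core Procedure

**Confidence sets.** For $0<a<1$, let $\mathcal C$ consist of those $\theta$ for which

$$
\inf_F M_n(\theta,F)\le\big\{1+\sqrt{2\log(2/a)}\big\}(n^{-1/2}+m^{-1/2}).
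$$

Its coverage is at least $1-a$ for all sample sizes and all $\theta$, $F$ and $F_U$. Under Condition A its diameter is $O_p\{\rho(\varepsilon_n)\}$. Both claims are proved with Theorem 1.

**Replicates without symmetry.** Suppose that we observe $X_{lj}^*=X_l+U_{lj}$ for $j=1,2$. The two errors are independent of each other and of $(Y_l,X_l,Z_l)$, but their laws are arbitrary and may differ.

Split the individuals into pairs $(l,l')$ and keep the pairs with $Y_l\ne Y_{l'}$. As in matched-pair analysis (Breslow and Day, 1980), $Y_l$ then follows a logistic model in $(X_l-X_{l'},Z_l-Z_{l'})$, with slopes $(\beta,\gamma)$ and zero intercept. Use $X^*_{l1}-X^*_{l'2}$ as the proxy. Its error $U_{l1}-U_{l'2}$ has the same law as the observable contrast $X^*_{l1}-X^*_{l2}$, so these contrasts form $\mathcal U$.

The differences inherit the nondegeneracy in Condition A. Theorems 1 and 2 therefore apply to the slopes, with Condition B imposed on the differences. The new value of $\Lambda(0)$ is the sum of its values for the two error laws. The symmetry used by Spicker et al. (2021) is thus unnecessary for estimating slopes.

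## 4 Examples

**Common errors.** We have $\Lambda(0)<\infty$ for every infinitely divisible law and every normal scale mixture, because then $\log|\varphi(t)|\ge-C(1+t^2)$. This covers normal, Laplace, gamma, Student $t$ and stable errors.

By Fact 2 in the Appendix, $\Lambda(0)<\infty$ also holds if either $E(e^{\beta_0U})$ or $E(e^{-\beta_0U})$ is finite. This covers every error that is bounded on one side, including uniform errors, for which $\varphi$ has zeros. Finiteness is preserved under convolution. In all of these cases the same estimator is root-$n$ consistent.

**A threshold in the slope.** The function $\varphi(t)=\exp(1-e^{\lambda|t|})$, with $\lambda>0$, defines a regular Pólya law. Put $a=\lambda|\beta_0|/\pi$. Root-$n$ estimation is possible exactly when $a<1$. For $a>1$, evaluating $\Lambda$ gives the minimax rate

$$
n^{-1/2}\exp\left[\left\{\frac{4a}{\pi(a-1)}+o(1)\right\}(\log\sqrt n)^{1-1/a}\right].
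$$

**Band-limited errors.** For $\varphi(t)=(1-|t|/\tau)_+$, the proxy carries no direct information on frequencies above $\tau$. The minimax rate is nevertheless $n^{-\kappa/2}$ up to logarithms, where

$$
\kappa=\frac2\pi\arctan\sinh\frac{\pi\tau}{|\beta_0|}.
$$

**Finite variance.** If $\operatorname{var}(U)=\sigma^2$, then $|\varphi(t)|\ge1-\sigma^2t^2/2$. Hence $\kappa$ is at least the value just displayed with $\tau=\sqrt2/\sigma$. When $\sigma|\beta_0|\le1$ and $n=O(m)$, the estimator converges faster than $n^{-0.49}$, whatever the shape of the error.

## 5 Discussion

Logistic regression can be corrected under every additive error distribution, using the same auxiliary data as the NP-SIMEX and no extrapolant. Among regular laws, the parametric rate is lost only when $|\varphi|$ decays at roughly a doubly exponential rate or faster.

The results have limits. The upper bound holds for every error law, but the lower bound needs polynomial tails and a monotone envelope. The upper bound may not be sharp for light-tailed laws or strongly oscillating $\varphi$. The lower bound does not cover the additional information in internal validation data or replicates, and we do not claim optimality when $m$ is much smaller than $n$.

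We have treated one error-prone covariate. We have not studied efficiency, the size of the constants, or numerical performance.

## Appendix: Proof of Theorems

We prove five lemmas and then the theorems. Changing the signs of $X$ and $U$ if necessary, we take $\beta_0>0$. We write

$$
c=\beta_0/2,\qquad a_0(z)=\alpha_0+\gamma_0^\top z,\qquad A^\circ=A(\theta_0,F_0),\qquad D(\theta,F)=\|\varphi\{A(\theta,F)-A^\circ\}\|.
$$

Let $\mu_y=H_y(\eta)F$ and $\mu_y^\circ=H_y(\eta_0)F_0$. The Fourier transform is $\mathcal Fg(t)=\int e^{itx}g(x)\,dx$, and $\omega_b(\zeta)=b^{-1}\operatorname{sech}(\pi\zeta/b)$. Constants $C$ may change from line to line and may depend on the true model.

We use two classical facts.

**Fact 1** (Widder, 1961). If $u$ is bounded, measurable and real, then $u*\omega_b$ is analytic in $|\operatorname{Im}\zeta|<b/2$ and real on $\mathbb R$. Its real part is the Poisson integral of the boundary function equal to $u$ on both edges. It therefore lies between $\inf u$ and $\sup u$, and tends to $u$ almost everywhere on each edge.

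**Fact 2** (Koosis, 1988, Chapter III, after a conformal map). Let $B\not\equiv0$ be bounded and analytic in a horizontal strip of width $b$, and continuous on its closure. Then $\int\log|B|\,e^{-\pi|t|/b}\,dt>-\infty$ along each edge, where $t$ is the real coordinate.

**Lemma 1.** *If $D(\theta,F)=0$, then $(\theta,F)=(\theta_0,F_0)$. If $D(\theta_j,F_j)\to0$, then $\theta_j\to\theta_0$ and $F_j\to F_0$ weakly.*

*Proof.* If $D=0$, the two models give the same observed law. The function $q(x)=E\arctan(x+U)$ is strictly increasing, and

$$
E\{\operatorname{cov}(Y,\arctan X^*\mid Z)\}=E[\operatorname{cov}\{H(\eta),q(X)\mid Z\}].
$$

This quantity is positive under the true model and nonpositive when $\beta\le0$. Hence $\beta>0$.

Put $b=\min(\beta,\beta_0)$. For each $v$, the function $\zeta\mapsto\int e^{i\zeta x+iv^\top z}\,d(\mu_1-\mu_1^\circ)$ is analytic in $0<\operatorname{Im}\zeta<b$ and continuous on the closure. This is because both logistic functions are at most $Ce^{bx}$ for $x<0$. The function vanishes on a real interval where $\varphi\ne0$, so by Schwarz reflection it vanishes identically. Thus $\mu_1=\mu_1^\circ$.

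The same argument below the real axis gives $\mu_0=\mu_0^\circ$. Hence $F=F_0$ and $\eta=\eta_0$ almost surely, and Condition A gives $\theta=\theta_0$.

Now let $D(\theta_j,F_j)\to0$. The characteristic function of $F_j$ is $A_0+A_1$. Since $|\varphi|\ge1/2$ near zero, it converges to that of $F_0$ in $L^1$ of a neighbourhood of the origin. The average over $[-\tau,\tau]^{1+p}$ of one minus this characteristic function is at least $F_j(|x|>2/\tau)/2$. So $(F_j)$ is tight. Every limit point of $(\theta_j,F_j)$ has $D=0$, and the first part applies. ∎

**Lemma 2.** *Fix $v\in\mathbb R^p$ and put $g(z)=\exp(iv^\top z-|z|^2/4)$. For $\theta$ near $\theta_0$, let*

$$
\sigma_\theta(x,z)=\frac{\sinh\{(\eta-\eta_0)/2\}}{\cosh(\eta/2)} .
$$

*Let $Q$ be analytic in $|\operatorname{Im}\zeta|<c$, with $|Q(\zeta)|\le Be^{-(\operatorname{Re}\zeta)^2}$. Suppose that its boundary values $Q_\pm(t)=Q(t\pm ic)$ satisfy $|Q_\pm(t)|\le Be^{-t^2}\max\{|\varphi(t)|,\varepsilon\}$ almost everywhere. Then*

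$$
\left|\int Q(t)\left\{\int e^{itx}g\,\sigma_\theta\,dF\right\}dt\right|\le CB\{D(\theta,F)+\varepsilon\}.
$$

*Proof.* Put $h(x)=\int Q(t)e^{itx}dt$. Shifting the contour, with dominated convergence at the edges, gives $h(x)e^{\pm cx}=\int Q_\pm(t)e^{itx}dt$.

We have the identity

$$
e^{-\eta_0/2}H_1(\eta)-e^{\eta_0/2}H_0(\eta)=\sigma_\theta ,
$$

and $\sigma_{\theta_0}=0$. The integral to be bounded therefore equals

$$
\int hg\,e^{-\eta_0/2}\,d(\mu_1-\mu_1^\circ)-\int hg\,e^{\eta_0/2}\,d(\mu_0-\mu_0^\circ)
=\int Q_-E_1\,dt-\int Q_+E_0\,dt,
$$

where

$$
E_y(t)=\int e^{itx}g(z)\,e^{(1/2-y)a_0(z)}\,d(\mu_y-\mu_y^\circ).
$$

Clearly $|E_y|\le C$. Completing the square gives $g(z)e^{(1/2-y)a_0(z)}=\int q_y(w)e^{iw^\top z}dw$, with $|q_y(w)|\le Ce^{-|w-v|^2}$. Thus

$$
E_y(t)=\int q_y(w)\{A_y(\theta,F)-A_y^\circ\}(t,w)\,dw .
$$

The Cauchy–Schwarz inequality in $w$ yields $\int|\varphi E_y|^2e^{-t^2/2}dt\le CD^2$. Applying it once more in $t$, with the bound on $Q_\pm$, proves the claim. ∎

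**Lemma 3.** *There is a constant $C$ such that, for all $\theta\in\Theta$, all $F$ and all $0<\varepsilon\le1$,*

$$
D(\theta,F)\le\varepsilon\quad\Longrightarrow\quad|\theta-\theta_0|\le C\rho(\varepsilon).
$$

*Proof.* Suppose not. Then there are $\theta_j$, $F_j$ and $\varepsilon_j\ge D(\theta_j,F_j)$ such that $\delta_j/\rho(\varepsilon_j)\to\infty$, where $\delta_j=|\theta_j-\theta_0|$. Since $\Theta$ is bounded and $\rho(\varepsilon)\ge\varepsilon$, we have $\varepsilon_j\to0$. By Lemma 1, $\delta_j\to0$ and $F_j\to F_0$ weakly.

Because $\rho(\varepsilon)\le C\varepsilon^{\kappa/2}$, we may replace $\varepsilon_j$ by $\max(\varepsilon_j,\delta_j^{4/\kappa})$ without losing these properties. Then $\Lambda_j=1+\Lambda(\varepsilon_j)$ is $O\{\log(1/\delta_j)\}$, so $\delta_j\Lambda_j\to0$. Pass to a subsequence on which $(\theta_j-\theta_0)/\delta_j$ tends to a unit vector $d$.

*Step 1: the signal.* Put $s_j=\sigma_{\theta_j}/\delta_j$. From $|\sinh a|\le|a|e^{|a|}$ we obtain

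$$
|s_j(x,z)|\le C(1+|x|)e^{-(c-\delta_j)|x|}.\tag{1}
$$

Moreover, $s_j$ converges locally uniformly to

$$
s_\infty=\frac{d^\top(1,x,z)}{2\cosh(\eta_0/2)} .
$$

There is a $v$ for which $\int g\,s_\infty\,dF_0$ and $\int xg\,s_\infty\,dF_0$ are not both zero. Otherwise $E(s_\infty\mid Z)=E(Xs_\infty\mid Z)=0$, and hence $E\{d^\top(1,X,Z)s_\infty\}=0$. This would force $d^\top(1,X,Z)=0$ almost surely, contrary to Condition A.

Fix such a $v$ and put $S_j(t)=\int e^{itx}g\,s_j\,dF_j$. By (1), $S_j$ and $S_j''$ are uniformly bounded on $\mathbb R$. By (1) and weak convergence, $|S_j(0)|+|S_j'(0)|$ is bounded away from zero for large $j$. Taylor's theorem gives a $\tau_0\in(0,1]$ such that

$$
\int_{-\tau}^{\tau}|S_j|^2dt\ge\tau^3/C\qquad(0<\tau\le\tau_0).\tag{2}
$$

*Step 2: the weight.* Let

$$
u_j=-\log\max(|\varphi|,\varepsilon_j),\qquad f_j=-u_j*\omega_{\beta_0}.
$$

By Fact 1, $|e^{f_j}|\le1$ in the strip, and $|e^{f_j}|=\max(|\varphi|,\varepsilon_j)$ almost everywhere on its edges.

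The function $u_j$ is even and nonnegative, and

$$
\operatorname{sech}(a-b)+\operatorname{sech}(a+b)\le2\cosh b\,\operatorname{sech}a .
$$

Hence $0\le-f_j(t)\le\Lambda(\varepsilon_j)\cosh(\pi t/\beta_0)$ for real $t$. In particular, $f_j(t)\ge-\Lambda_j-C$ when $|t|\le\Lambda_j^{-1/2}$. Using (2) with $\tau=\tau_0\Lambda_j^{-1/2}$, we find a constant $c_1>0$ such that

$$
\int e^{f_j(t)-t^2}|S_j(t)|^2dt\ge2c_1e^{-\Lambda_j}\Lambda_j^{-3/2}.\tag{3}
$$

*Step 3: the test function.* For a constant $R$, define the entire function

$$
T_j(\zeta)=\int_{|x|\le R\Lambda_j}e^{i\zeta x}g\,s_j\,dF_j .
$$

By (1), $|T_j-S_j|\le Ce^{-cR\Lambda_j/2}$ on $\mathbb R$, with $C$ independent of $R$. Put

$$
Q_j(\zeta)=e^{f_j(\zeta)-\zeta^2}\,\overline{T_j(\bar\zeta)}.
$$

For a sufficiently large fixed $R$, inequality (3) gives

$$
\operatorname{Re}\int Q_jS_j\,dt\ge c_1e^{-\Lambda_j}\Lambda_j^{-3/2}.
$$

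On the closed strip, (1) and $\delta_j\Lambda_j\to0$ give $|T_j|\le C\Lambda_j$. Lemma 2 therefore applies with $B=C\Lambda_j$, and yields $\delta_j|\int Q_jS_j\,dt|\le C\Lambda_j\varepsilon_j$.

Combining the two bounds gives $\delta_j\le C\varepsilon_je^{\Lambda_j}\Lambda_j^{5/2}\le C\rho(\varepsilon_j)$, which is a contradiction. ∎

For the next two lemmas, assume the conditions of Theorem 3 and let $f$ be the density of $X$. Let $p_y(\cdot\mid z)=F_U*\{H_y(\eta_0)f\}$ be the joint density of $(Y,X^*)$ given $Z=z$.

The function $H_y(\eta_0)f$ is at least a fixed multiple of the standard normal density. So (E1) gives $p_y(x\mid z)\ge C^{-1}(1+x^2)^{-k}$. By Plancherel's theorem, for any integrable $\Delta$ for which the right side is finite,

$$
\int\frac{|F_U*\Delta|^2}{p_y}\,dx\le C\sum_{l=0}^k\int\big|(\varphi\,\mathcal F\Delta)^{(l)}\big|^2dt .\tag{4}
$$

**Lemma 4.** *There is a constant $K$ such that, for all large $n$, the set $\mathcal N_n$ contains a model with slope $\beta_0+\bar r(n^{-1/2})(\log\sqrt n)^{-K}$.*

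*Proof.* Choose an integer $J\ge k$ such that $f(x)\ge C^{-1}(1+|x|)^{-J}$, and take $K=5J+k+1$. Put

$$
\varepsilon=n^{-1/2},\qquad L=\log(1/\varepsilon),\qquad h=1/L,\qquad \delta=\bar r(\varepsilon)L^{-K},\qquad b=\beta_0+\delta .
$$

Then $\delta\to0$. Let $\eta_1=\eta_0+\delta x$. We work at a fixed $z$, and all bounds are uniform in $z$.

*Step 1: the equation to be solved.* We seek small real functions $\Delta_0,\Delta_1$ such that the functions $H_y(\eta_0)f+\Delta_y$ have ratio $e^{\eta_1}$. This requirement is equivalent to

$$
e^{-\eta_1/2}\Delta_1-e^{\eta_1/2}\Delta_0=s,\qquad s=\frac{f\sinh(\delta x/2)}{\cosh(\eta_0/2)}.\tag{5}
$$

The functions $s/\delta$ form a bounded set in the Schwartz space.

*Step 2: a smooth weight.* Let $u=-\log\max(\bar\varphi,\varepsilon)$. Convolve $t\mapsto u[\min\{(|t|-2h)_+,L\}]$ with a smooth, even probability density rescaled to have support $[-h,h]$, and call the result $w$. Then $w$ is even and $0\le w\le L$. It equals a constant $w_\infty$ for $|t|\ge L+3h$, and its derivatives satisfy $|w^{(l)}|\le C_lL^{l+1}$. Also,

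$$
u[\min\{(|t|-3h)_+,L\}]\le w(t)\le u\{(|t|-h)_+\}.\tag{6}
$$

The left side of (6) is even and nondecreasing in $|t|$. Its convolution with the symmetric unimodal density $\omega_b$ is therefore smallest at zero. That minimum does not increase when $b$ is replaced by $\beta_0$.

The shift by $3h$ changes the integral against $\omega_{\beta_0}$ by at most $CLh$. The truncation at $L$ changes it by at most $CLe^{-\pi L/\beta_0}$. Hence

$$
\inf_t\,(w*\omega_b)(t)\ge\bar\Lambda(\varepsilon)-C.\tag{7}
$$

Let $V$ be the real, even Schwartz function with $\mathcal FV=w_\infty-w$. Put

$$
\ell=V/\cosh(bx/2),\qquad \ell_\pm=e^{\pm bx/2}\ell=V\{1\pm\tanh(bx/2)\}.
$$

The transform of $\operatorname{sech}(bx/2)$ is $2\pi\omega_b$, and $V\tanh(bx/2)$ is real and odd. Therefore

$$
\mathcal F\ell=w_\infty-w*\omega_b,\qquad \operatorname{Re}\mathcal F\ell_\pm=w_\infty-w .
$$

The bounds on the derivatives of $w$ and on the support of $w_\infty-w$ give

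$$
|(\mathcal F\ell_\pm)^{(l)}|\le2\int|x|^l|V|\,dx\le C_lL^{l+4}.\tag{8}
$$

*Step 3: the solution.* For integrable $\ell$, write $\operatorname{Exp}(\ell)=\sum_{l\ge0}\ell^{*l}/l!$, where $\ell^{*0}$ is the point mass at zero. This is a finite signed measure with transform $e^{\mathcal F\ell}$. Define $q=\operatorname{Exp}(\ell)*s$ and

$$
\Delta_1=e^{\eta_1/2}\big[\operatorname{Exp}(-\ell)*\{H(-bx)q\}\big],\qquad
\Delta_0=-e^{-\eta_1/2}\big[\operatorname{Exp}(-\ell)*\{H(bx)q\}\big].
$$

Since $H(-bx)+H(bx)=1$, these functions solve (5).

Multiplication by an exponential distributes over convolution. With $q_1=q/\{2\cosh(bx/2)\}$, we therefore have

$$
\Delta_1=e^{a_0/2}\operatorname{Exp}(-\ell_+)*q_1,\qquad \Delta_0=-e^{-a_0/2}\operatorname{Exp}(-\ell_-)*q_1 .
$$

By (7), each derivative of $q$ is bounded by a constant times $\delta e^{w_\infty-\bar\Lambda(\varepsilon)}$. Each Schwartz seminorm of $q_1$ obeys a bound of the same form. By (8), the derivatives of $e^{-\mathcal F\ell_\pm}$ up to order $J$ are at most $CL^{5J}e^{w-w_\infty}$ in modulus. Thus, for $l\le J$,

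$$
|(\mathcal F\Delta_y)^{(l)}(t)|\le CL^{-k-1}\,\frac{\varepsilon e^{w(t)}}{1+t^2}.\tag{9}
$$

*Step 4: positivity and distance.* Since $\varepsilon e^w\le1$, Fourier inversion and (9) give $|\Delta_y(x)|\le CL^{-k-1}(1+|x|)^{-J}$. Hence $f+\Delta_0+\Delta_1\ge f/2$ for large $n$.

By (E2) and (6), $|\varphi^{(l)}|e^w\le CL^l$ for $l\le k$. Then (4) and (9) give

$$
\int\frac{|F_U*\Delta_y|^2}{p_y}\,dx\le\frac{C\varepsilon^2}{L^2}.
$$

The Cauchy–Schwarz inequality also shows that $|\int\Delta_y|\le C\varepsilon/L$.

Normalize $f+\Delta_0+\Delta_1$ and use it as the density of $X$ given $Z=z$, keeping the law of $Z$ fixed. Take the parameter to be $(\alpha_0,b,\gamma_0)$. By (5), the resulting observed densities are the normalized functions $p_y+F_U*\Delta_y$. Their Hellinger distance from the true law is $O(\varepsilon/L)$, so the model lies in $\mathcal N_n$ for large $n$. ∎

**Lemma 5.** *Suppose that $\bar\Lambda(0)=\infty$. For every $M>0$ and all large $n$, the set $\mathcal N_n$ contains a model with slope $\beta_0+M/\sqrt n$.*

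*Proof.* Write $O=(Y,X^*,Z)$. The score for $\beta$ is $\dot\ell=E[\{Y-H(\eta_0)\}X\mid O]$, which is square integrable. Let $\psi$ be its residual after projection onto the closure of

$$
\big\{E\{a(X,Z)\mid O\}:\ a\text{ bounded},\ E a(X,Z)=0\big\}.
$$

We show that $\psi=0$.

Since $\psi$ has mean zero and is orthogonal to this set, $E(\psi\mid X,Z)=0$. Fix $z$ outside a null set. Put $\psi_y=\psi(y,\cdot,z)$, which lies in $L^2(p_y)$, and $h_y(x)=E\psi_y(x+U)$. Then $H_1(\eta_0)h_1+H_0(\eta_0)h_0=0$, so

$$
h_0=-e^{\eta_0}h_1\quad\text{almost everywhere}.\tag{10}
$$

Choose a nonzero Schwartz function $q\ge0$ whose transform is supported in $[-1,1]$. It is real analytic, and hence positive almost everywhere. By (4) and (E2) with $h=1$,

$$
\int|\psi_y|\,\big|F_U*(qe^{it\,\cdot})\big|\,dx\le C\bar\varphi\{(|t|-2)_+\}.\tag{11}
$$

Taking $t=0$ shows that $qh_0$ and $qh_1$ are integrable. By (10), the function

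$$
B(\zeta)=\int e^{i\zeta x}q\,h_1\,dx
$$

is therefore bounded and analytic in $-\beta_0<\operatorname{Im}\zeta<0$, and continuous on the closure.

Fubini's theorem and (11) give $|B(t)|\le C\bar\varphi\{(|t|-2)_+\}$ for real $t$. Since $\bar\Lambda(0)=\infty$, Fact 2 forces $B\equiv0$. Thus $h_1=h_0=0$ almost everywhere, which means that $E(\psi\mid Y,X,Z)=0$. Consequently

$$
E\psi^2=E(\psi\dot\ell)=E[\psi\{Y-H(\eta_0)\}X]=0 .
$$

We can therefore choose a bounded, mean-zero $a$ for which $\mathcal I=E\{\dot\ell+E(a\mid O)\}^2<M^{-2}$. Consider the path with slope $\beta_0+t$ and covariate law $(1+ta)F_0$. For the complete data it is differentiable in quadratic mean, with score $\{Y-H(\eta_0)\}X+a$.

This property passes to the statistic $O$, whose score is the conditional expectation of the complete-data score (van der Vaart, 1998, Section 25.5). The Hellinger distance along the observed path is thus $|t|\sqrt{\mathcal I}/2+o(t)$. At $t=M/\sqrt n$ it is eventually below $1/(2\sqrt n)$. ∎

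**Proof of Theorem 1.** Identification is Lemma 1. Put

$$
W_n=\|\widehat\Phi-\varphi A^\circ\|+\Big(\int|\widehat\varphi-\varphi|^2dN\Big)^{1/2}.
$$

Each term is the norm of a centred mean of independent unit vectors. Hence $EW_n\le n^{-1/2}+m^{-1/2}$.

Since $|A_0|^2+|A_1|^2\le1$, the triangle inequality gives, for every $(\theta,F)$,

$$
|M_n(\theta,F)-D(\theta,F)|\le W_n .\tag{12}
$$

Therefore $D(\widehat\theta,\widehat F)\le2W_n+1/n=O_p(\varepsilon_n)$. Now apply Lemma 3, noting that $\rho(a\varepsilon)\le a\rho(\varepsilon)$ for $1\le a\le1/\varepsilon$.

For $(\theta,F)\in\mathcal N_n$, the quantity $D(\theta,F)$ is at most the $L^1$ distance between the observed laws, and hence at most $n^{-1/2}$. The moment bound above holds under every model. So under $(\theta,F)$ we still have $D(\widehat\theta,\widehat F)=O_p(\varepsilon_n)$, uniformly. Applying Lemma 3 to both $\widehat\theta$ and $\theta$ proves the uniform statement.

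For the confidence set, changing one observation alters the first term of $W_n$ by at most $2/n$, or the second by at most $2/m$. By the bounded differences inequality, each term exceeds its share of the threshold with probability at most $a/2$. Since $M_n(\theta_0,F_0)\le W_n$, coverage follows. The bound on the diameter follows from (12) and Lemma 3. ∎

**Proof of Theorem 2.** Let $\mathcal T$ be the closure in $\mathcal H$ of the convex cone

$$
\big\{a\varphi\{A(\theta_0,F)-A^\circ\}:\ a\ge0,\ F\text{ a distribution on }\mathbb R\times\mathcal Z\big\}.
$$

*Step 1: $\mathcal T$ is a linear space.* Suppose that $g$ lies in its polar cone. Let $q(x,z)$ be the inner product of $g$ with $\varphi\{A(\theta_0,F)-A^\circ\}$ when $F$ is the point mass at $(x,z)$.

Then $q\le0$ on $\mathbb R\times\mathcal Z$ and $\int q\,dF_0=0$, so $q$ vanishes on the support of $F_0$. The Gaussian weight makes $q$ real analytic. By Condition B, $q$ vanishes on $\mathbb R\times\mathcal Z$, and so $g\perp\mathcal T$. The polar cone is thus a linear space, and by the bipolar theorem so is $\mathcal T$. Let $\Pi$ be the projection onto $\mathcal T^\perp$.

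*Step 2: expansion.* Let $\dot A$ be the derivative of $\theta\mapsto\varphi A(\theta,F_0)$ at $\theta_0$. Near $\theta_0$, the first two $\theta$-derivatives of $H(\eta)$ are bounded and continuous on $\mathbb R\times\mathcal Z$, because $\beta_0\neq0$. As $\theta\to\theta_0$ and $F\to F_0$ weakly, it follows that

$$
\varphi\{A(\theta,F)-A^\circ\}=\dot A(\theta-\theta_0)+\varphi\{A(\theta_0,F)-A^\circ\}+o(|\theta-\theta_0|).\tag{13}
$$

Since $\Lambda(0)<\infty$, Lemma 3 gives $|\theta-\theta_0|\le CD(\theta,F)$ whenever $D\le1$. Apply this and (13) along the path $(\theta_0+td,\ F_0+ta(F-F_0))$, and let $t\downarrow0$. Taking the infimum over $a$ and $F$ gives $|d|\le C\|\Pi\dot Ad\|$. Hence

$$
\Gamma=(\dot A^*\Pi\dot A)^{-1}\dot A^*\Pi
$$

is well defined, and $\Gamma\dot A$ is the identity.

Put $\xi_n=(\widehat\Phi-\widehat\varphi A^\circ)/\varepsilon_n$. This sequence is tight in $\mathcal H$, by the Hilbert space central limit theorem applied to each sample separately.

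Take any random $(\theta,F)$ with $\theta=\theta_0+\varepsilon_nd$, where $d=O_p(1)$ and $F\to F_0$ weakly in probability. Then $A(\theta,F)-A^\circ$ is bounded and tends to zero uniformly on compact sets, in probability. Also $E|\widehat\varphi(t)-\varphi(t)|^2\le1/m$. Splitting the integral over a large compact set and its complement shows that

$$
\|(\widehat\varphi-\varphi)\{A(\theta,F)-A^\circ\}\|=o_p(\varepsilon_n).
$$

Together with (13), this gives

$$
\varepsilon_n^{-1}M_n(\theta,F)=\big\|\xi_n-\dot Ad-\varepsilon_n^{-1}\varphi\{A(\theta_0,F)-A^\circ\}\big\|+o_p(1).\tag{14}
$$

*Step 3: the minimizer.* By Theorem 1 and Lemma 1, equation (14) applies to $(\widehat\theta,\widehat F)$. With $\widehat d=(\widehat\theta-\theta_0)/\varepsilon_n$, projection gives

$$
\varepsilon_n^{-1}M_n(\widehat\theta,\widehat F)\ge\|\Pi(\xi_n-\dot A\widehat d)\|-o_p(1).
$$

Now put $d^*=\Gamma\xi_n$. The component of $\xi_n-\dot Ad^*$ in $\mathcal T$ is tight. With probability arbitrarily close to one, it is therefore arbitrarily close to one of finitely many fixed cone elements $a_l\varphi\{A(\theta_0,F_l)-A^\circ\}$. Evaluating (14) at $(\theta_0+\varepsilon_nd^*,\ F_0+\varepsilon_na_l(F_l-F_0))$ gives

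$$
\varepsilon_n^{-1}\inf M_n\le\|\Pi(\xi_n-\dot Ad^*)\|+o_p(1).
$$

Since $d^*$ minimizes $\|\Pi(\xi_n-\dot Ad)\|$, Pythagoras' theorem and the last two displays yield $\|\Pi\dot A(\widehat d-d^*)\|=o_p(1)$. Hence

$$
\widehat\theta-\theta_0=\Gamma(\widehat\Phi-\varphi A^\circ)-\Gamma\{(\widehat\varphi-\varphi)A^\circ\}+o_p(\varepsilon_n).
$$

The two terms are sample means of bounded, centred functions, which we call $\psi$ and $\chi$.

Finally, $E_{\theta,F_0}\psi=\theta-\theta_0+o(|\theta-\theta_0|)$, and the observed laws for $(\theta,F_0)$ are mutually absolutely continuous. So no nonzero linear combination of the components of $\psi$ vanishes almost surely, and $\operatorname{var}(\psi)$ is nonsingular. The normal limit follows from the central limit theorem. ∎

**Proof of Theorem 3.** By Lemma 4 in the first case and Lemma 5 in the second, $\mathcal N_n$ eventually contains a model whose slope differs from $\beta_0$ by at least $2a_n$. Its $n$-fold observed law has Hellinger affinity at least $\{1-1/(8n)\}^n\ge7/8$ with the true one. The total variation distance between the two is therefore at most $\{1-(7/8)^2\}^{1/2}<1/2$.

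No value of $\widetilde\beta$ lies at distance less than $a_n$ from both slopes. The two error probabilities thus sum to at least $1/2$, and one of them is at least $1/4$. ∎
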